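# Variational Inference for Log-submodular Models over Matroids: From Independent Sets to Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the log-partition function of the distribution $p(S)\propto e^{f(S)}$, where $f$ is a nonnegative submodular function given by a value oracle and $S$ obeys a matroid constraint. The approximation ratio $1-1/e$ was known for coverage and facility-location energies, on matroids that admit exact log-modular inference (Djolonga et al., 2018). First, we present **Ent-MFW**, which attains $1-1/e-\epsilon$ for every monotone submodular energy over the independent sets of every matroid. This ratio is optimal. The algorithm rests on the observation that the mass discarded by the measured Frank-Wolfe update can be turned into entropy during rounding. Second, for non-monotone energies, **Ent-OGA** attains $2\sqrt3-3-\epsilon\approx0.464$, while $0.4705$ is impossible. Third, for monotone energies over bases, **Base-MFW** attains the optimal $1-1/e-\epsilon$ on uniform, partition, graphic and regular matroids, and $0.573$ on all matroids. Each algorithm also returns a sampler whose evidence lower bound certifies the estimate.

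## 1 Introduction

Log-submodular models give a set $S$ a probability proportional to $e^{f(S)}$ for a submodular energy $f$. They describe diversity and coverage when one wants a distribution over good selections rather than a single optimum (Djolonga and Krause, 2014). Selections often face hard constraints, such as a budget, group quotas or acyclicity, and matroids express all of these.

The basic inference task is to compute the log-partition function $\log Z$. Variational inference does so by seeking a distribution with large expected energy plus entropy. At low temperature this task contains submodular maximization, so in general only a constant-factor approximation is possible.

Djolonga et al. (2018) gave the first such guarantee under a matroid constraint. They obtained the ratio $1-1/e$ over bases for weighted coverage and facility-location energies, using exact inference in log-modular models as a subroutine. For maximization, the same ratio holds for every monotone submodular function and every matroid (Calinescu et al., 2011). To our knowledge, it has remained open whether inference can be approximated equally well. Taking the better of an approximate mode and an approximate count of the feasible sets gives only $0.387$.

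We approach this question through an idea from online learning. Zhang et al. (2022) reduced online non-monotone maximization to linear oracles, using the fact that the progress of the *measured* update is controlled by a linear function of the comparator. Linearity allows us to take the unknown Gibbs distribution as the comparator, and to add an entropy term to each oracle.

Rounding is the remaining obstacle. Standard matroid rounding preserves the energy but can lose half of the entropy, and $1/2<1-1/e$. The measured update resolves this as well. It certifies the energy at $\mathbf 1-e^{-\mathbf x}$, which lies below the feasible point $\mathbf x$. We may therefore round $\mathbf x$ and then delete elements at random, at no cost to the guarantee. We prove that the resulting set has at least $2/3$ of the entropy of the product distribution with marginals $\mathbf x$.

Our contributions are as follows.

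1. For monotone energies over the independent sets of an arbitrary matroid, we determine the optimal ratio: it is $1-1/e$. Our algorithm **Ent-MFW** uses no counting or Markov chain subroutine.
2. For non-monotone energies, **Ent-OGA** attains $2\sqrt3-3-\epsilon$. This equals the best explicit ratio known for maximization and is within $0.007$ of optimal.
3. Over bases, **Base-MFW** extends the guarantee of Djolonga et al. (2018) to all monotone submodular energies on Rayleigh matroids with exact log-modular inference. On arbitrary matroids it attains $0.573$, and also $1-1/e-\epsilon$ up to an additive error equal to the rank.

### 1.1 Related Work

**Inference:** Djolonga and Krause (2014) bounded $\log Z$ using modular bounds on $f$. Without constraints, Bian et al. (2019) gave a $1/2$-approximation algorithm for the mean-field objective. Risteski and Li (2016) used entropy-preserving rounding to approximate $\log Z$ in Ising models. For $f=0$, Anari et al. (2018) approximated the logarithm of the number of bases within a factor of $2$ using marginal entropies, and Anari et al. (2019) gave a randomized approximation scheme for the count.

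**Maximization:** The measured update is due to Feldman et al. (2011). Mitra et al. (2021) applied it and related methods to sums of DR-submodular and concave functions. Our fractional analysis (Lemma 6) combines the linear-oracle argument of Zhang et al. (2022) with the time-dependent weights of Feldman (2021), and is close to these works. None of them controls the entropy of the rounded set, which is our main new step (Lemmas 4 and 5). For non-monotone maximization, Aggarwal and Du (2026) obtained $2\sqrt3-3$ and Aggarwal and Lu (2026) proved an upper bound of about $0.47044$. Chen et al. (2026) characterized the threshold between these values.

**Table 1:** Ratios for $\log Z$, omitting $\epsilon$. "Mode + count" is the ratio $\beta/(1+\beta)$ obtained from a $\beta$-approximate mode and the bound $\log Z\le\max f+\log|\mathcal F|$, where $\mathcal F$ is the feasible family.

| Method | Energy | Support | Ratio |
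|---|---|---|---|
| Djolonga et al. (2018) | coverage, facility location | bases, tractable matroids | $1-1/e$ |
| Mode + count | monotone | any matroid | $0.387$ |
| Mode + count | non-monotone | independent sets | $<0.32$ |
| **Ent-MFW** | monotone | independent sets, any matroid | $1-1/e$ (optimal) |
| **Ent-OGA** | non-monotone | independent sets, any matroid | $0.464$ |
| **Base-MFW** | monotone | bases, tractable Rayleigh matroids | $1-1/e$ (optimal) |
| **Base-MFW** | monotone | bases, any matroid | $0.573$ |

## 2 Preliminaries

**Notation:** Logarithms are natural. The product $\odot$ and exponentials of vectors are coordinate-wise. We write $H$ for Shannon entropy and $h(s)=-s\log s-(1-s)\log(1-s)$. For $\mathbf x\in[0,1]^n$, let
$$h(\mathbf x)=\sum_ih(x_i),\qquad a(\mathbf x)=\sum_ix_i\log(1/x_i).$$
Both functions are concave. A distribution $\mu$ on subsets of $[n]$ has marginal vector $\mathbf x_\mu$, and $H(\mu)\le h(\mathbf x_\mu)$ by subadditivity.

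**Submodularity:** A function $f$ is submodular if $f(S\cup\{i\})-f(S)$ is nonincreasing in $S\subseteq[n]\setminus\{i\}$. It is monotone if these gains are nonnegative. Its multilinear extension is $F(\mathbf y)=\mathbb Ef(R_{\mathbf y})$, where $R_{\mathbf y}$ contains each $i$ independently with probability $y_i$.

**Matroids:** A matroid of rank $r$ on $[n]$ has independent sets $\mathcal I$ and bases $\mathcal B$, with polytopes $P_{\mathcal I}$ and $P_{\mathcal B}$. Projection and approximate separable concave maximization over these polytopes take polynomial time (Groenevelt, 1991). We count real arithmetic at unit cost.

**Problem Settings and $\beta$-approximate inference:** For $\mathcal F\in\{\mathcal I,\mathcal B\}$ and a distribution $q$ on $\mathcal F$, define
$$A(f)=\log\sum_{S\in\mathcal F}e^{f(S)},\qquad \mathcal L(q)=\mathbb E_qf+H(q).$$
The Gibbs variational principle says that $\mathcal L(q)\le A(f)$, with equality at $p\propto e^f$. An algorithm performs *$\beta$-approximate inference* if it returns a number $\hat A$ and a sampler for a distribution $q$ on $\mathcal F$ such that, with probability at least $1-\delta$,
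$$\beta A(f)\le\hat A\le\mathcal L(q)\le A(f).$$
All our algorithms and samplers run in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$, for $\epsilon,\delta\in(0,1)$.

## 3 Algorithms and Main Results

### 3.1 Monotone Energies over Independent Sets

We work under the following assumption throughout.

**Assumption 1.**
(i) The matroid is given by an independence oracle and has no loops, and $|\mathcal F|\ge2$.
(ii) The energy $f:2^{[n]}\to\mathbb R_+$ is submodular and is given by a value oracle.

Loops can be deleted and the case $|\mathcal F|=1$ is trivial, so these two restrictions lose nothing. We measure errors in units of
$$\Lambda=\max\{\log2,\ f(\emptyset),\ f(\{1\}),\dots,f(\{n\})\}.$$
We have $\Lambda\le A(f)$ whenever $\mathcal F=\mathcal I$ or $f$ is monotone. To *report* a quantity means to estimate it within $\epsilon\Lambda$ and return the estimate minus $\epsilon\Lambda$.

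The subroutine MFW below makes $K$ measured steps. Each direction comes from a linear oracle with a concave regularizer $\Omega$. The procedure $\mathrm{Round}(\mathbf x)$ is randomized swap rounding (Lemma 1).

> **Algorithm 1: Entropic Measured Frank-Wolfe (Ent-MFW)**
>
> *Subroutine* $\mathrm{MFW}(P,\Omega,\rho)$, for $\rho\in(0,1]$:
> 1. Set $K=\lceil n^3/\epsilon\rceil$, $\eta=\rho/K$ and $\mathbf y^{(0)}=\mathbf 0$.
> 2. For $k=1,\dots,K$:
>    - Compute an estimate $\mathbf g^{(k)}$ of $\nabla F(\mathbf y^{(k-1)})$, within $\epsilon\Lambda/n$ in each coordinate.
>    - Set $\mathbf w^{(k)}=\rho(1-\eta)^{K-k}(\mathbf 1-\mathbf y^{(k-1)})\odot\mathbf g^{(k)}$.
>    - Find $\mathbf v^{(k)}\in P$ maximizing $\langle\mathbf w^{(k)},\mathbf v\rangle+\Omega(\mathbf v)$ within $\epsilon\Lambda$.
>    - Define $\mathbf y^{(k)}$ by $\mathbf 1-\mathbf y^{(k)}=(\mathbf 1-\mathbf y^{(k-1)})\odot e^{-\eta\mathbf v^{(k)}}$.
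> 3. Return $\mathbf x=\frac1K\sum_k\mathbf v^{(k)}$.
>
> *Main procedure:*
> 1. Set $\mathbf x=\mathrm{MFW}(P_{\mathcal I},\frac23h,1)$ and $\mathbf z=\mathbf 1-e^{-\mathbf x}$.
> 2. Sampler: draw $J=\mathrm{Round}(\mathbf x)$ and keep each $i\in J$ independently with probability $z_i/x_i$.
> 3. Report $F(\mathbf z)+\frac23h(\mathbf x)$.

**Theorem 1** (Proof in Appendix B). *Under Assumption 1, let $f$ be monotone and $\mathcal F=\mathcal I$. Then Algorithm 1 performs $(1-1/e-5\epsilon)$-approximate inference.*

**Proposition 1** (Proof in Appendix B). *For any constant $\beta>1-1/e$, no algorithm with polynomially many value queries performs $\beta$-approximate inference for monotone energies. This holds even on the independent sets or the bases of a uniform matroid. For non-monotone energies over independent sets of matroids, the same holds with $\beta=0.4705$.*

**Remark 1.** In maximization, the measured update is unnecessary for monotone functions. Here the deletions that it permits matter even when $f=0$. Take the uniform matroid of rank $r$ on $2r$ elements, where $h$ is maximized at $\mathbf x=\frac12\mathbf 1$. Swap rounding from two complementary bases uses $r$ fair coins. Its entropy is therefore at most $r\log2$, while $A(f)\ge(2r-1)\log2$.

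### 3.2 Non-monotone Energies over Independent Sets

Algorithm 1 already gives the ratio $1/e-5\epsilon$ without monotonicity (Appendix B). Its analysis needs two things: an inequality that is linear in the comparator, and an output point at a suitable distance below $\mathbf x$. The inequality of Aggarwal and Du (2026) has the first property, and we show that their output point has the second.

Let $\alpha_0=2\sqrt3-3$ and $b=\sqrt3/2$. Their map, applied coordinate-wise, is
$$\varphi(s)=\begin{cases}1-e^{-s},&s\le1-b,\\ s/(b+s),&s>1-b.\end{cases}$$
It comes with a vector field $\mathbf d(\mathbf x)$ and an unbiased estimator $\hat{\mathbf d}(\mathbf x)$, recalled in Lemma 7. We feed this field to an online linear learner, together with the gradient of a smoothed entropy. Set
$$\tau=\Big(\frac{\epsilon}{4n}\Big)^2,\qquad h_\tau(\mathbf x)=h(\tau\mathbf 1+(1-2\tau)\mathbf x),\qquad G=2n^{3/2}\Lambda+\sqrt n\log\frac1\tau .$$

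> **Algorithm 2: Entropic Online Gradient Ascent (Ent-OGA)**
> 1. Set $T=\big\lceil nG^2\big(1+2\sqrt{2\log(2/\delta)}\big)^2/(\epsilon\Lambda)^2\big\rceil$ and $\mathbf x_1=\mathbf 0$.
> 2. For $t=1,\dots,T$, let $\mathbf x_{t+1}$ be the projection onto $P_{\mathcal I}$ of
> $$\mathbf x_t+\tfrac{\sqrt n}{G\sqrt T}\big(\hat{\mathbf d}(\mathbf x_t)+\tfrac12\nabla h_\tau(\mathbf x_t)\big).$$
> 3. Report each $Q_t=F(\varphi(\mathbf x_t))+\frac12h(\mathbf x_t)$, and return the largest reported value.
> 4. For the corresponding $t$, use the sampler of Algorithm 1 with $\mathbf x=\mathbf x_t$ and $\mathbf z=\varphi(\mathbf x_t)$.

**Theorem 2** (Proof in Appendix C). *Under Assumption 1 with $\mathcal F=\mathcal I$, Algorithm 2 performs $(2\sqrt3-3-4\epsilon)$-approximate inference.*

**Remark 2.** By Proposition 1, the optimal ratio lies between $0.4641$ and $0.4705$. We do not know whether it equals the maximization threshold of Chen et al. (2026).

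### 3.3 Monotone Energies over Bases

Non-monotone maximization over bases has no constant-factor approximation (Vondrák, 2013), so we assume that $f$ is monotone. Deleting elements from a base is infeasible, and the entropy must come from elsewhere. We give two ways to obtain it.

The first is to round with a log-modular distribution $\nu_{\mathbf w}(B)=e^{\langle\mathbf w,\mathbf 1_B\rangle}/Z_{\mathbf w}$ on $\mathcal B$. This requires an additional assumption.

**Assumption 2.**
(i) The matroid is *Rayleigh*: under every $\nu_{\mathbf w}$, the indicators of distinct elements have nonpositive covariance.
(ii) The normalizer $Z_{\mathbf w}$ and the marginal vector $\mathbf m(\mathbf w)$ of $\nu_{\mathbf w}$ are computable in polynomial time.

Uniform, partition and regular matroids, including graphic ones, satisfy (i) (Choe and Wagner, 2006). They satisfy (ii) by dynamic programming or the matrix-tree theorem.

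Let $H^*(\mathbf x)$ be the largest entropy of a distribution on $\mathcal B$ with marginals $\mathbf x$. This function is concave. By the Gibbs principle, $\mathbf m(\mathbf w)$ maximizes $\langle\mathbf w,\mathbf v\rangle+H^*(\mathbf v)$, so MFW can be run with $\Omega=H^*$.

The second way works for every matroid. We delete elements at a uniform rate and then complete the set to a uniformly random base.

> **Algorithm 3: Measured Frank-Wolfe over Bases (Base-MFW)**
>
> *Option I (under Assumption 2):*
> 1. Set $\mathbf x=\mathrm{MFW}(P_{\mathcal B},H^*,1)$ and $\sigma=\epsilon^2/(9n^4)$.
> 2. Run gradient descent from $\mathbf 0$ on $D(\boldsymbol\lambda)=\log Z_{\boldsymbol\lambda}-\langle\boldsymbol\lambda,\mathbf x\rangle+\frac\sigma2\|\boldsymbol\lambda\|^2$, with step $1/(n+1)$, until $\|\nabla D(\boldsymbol\lambda)\|\le\sigma$.
> 3. Use $q=\nu_{\boldsymbol\lambda}$ and report $F(\mathbf m(\boldsymbol\lambda))+H(\nu_{\boldsymbol\lambda})$.
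>
> *Option II:*
> 1. Set $\rho=0.852$ and $\mathbf x=\mathrm{MFW}(P_{\mathcal B},\frac\rho2h,\rho)$.
> 2. Sampler: keep each element of $\mathrm{Round}(\mathbf x)$ independently with probability $\rho$. Output a base containing the kept set, uniformly up to total variation distance $\tau$.
> 3. Report $F(\rho\mathbf x)+\frac\rho2h(\mathbf x)+(1-\rho)\log|\mathcal B|-\epsilon\Lambda$.
>
> *Option III:* Set $\mathbf x=\mathrm{MFW}(P_{\mathcal B},a,1)$, use the sampler $\mathrm{Round}(\mathbf x)$, and report $F(\mathbf x)+a(\mathbf x)$.

**Theorem 3** (Proof in Appendix D). *Under Assumption 1, let $f$ be monotone, $\mathcal F=\mathcal B$ and $\alpha=1-1/e$. With probability at least $1-\delta$, each option of Algorithm 3 satisfies $\hat A\le\mathcal L(q)$ and the corresponding bound below.*

1. *Option I, under Assumption 2: $\hat A\ge A(\alpha f)-7\epsilon A(f)\ge(1-1/e-7\epsilon)A(f)$.*
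2. *Option II, for every matroid: $\hat A\ge(0.5734-6\epsilon)A(f)$.*
3. *Option III, for every matroid: $\hat A\ge A(\alpha f)-r-5\epsilon A(f)$.*

**Remark 3.** The ratio in part 1 is optimal by Proposition 1. Its loss falls on the energy alone, since $A(\alpha f)$ is the exact log-partition function at inverse temperature $\alpha$. For the bases of a general matroid, we do not know how to remove the term $r$ in part 3.

## 4 Conclusion

For monotone submodular energies, the log-partition function can be approximated as well as the mode. We proved this over the independent sets of every matroid, and over the bases of tractable Rayleigh matroids. Two gaps remain: $0.573$ versus $1-1/e$ for the bases of general matroids, and $0.4641$ versus $0.4705$ for non-monotone energies. Our guarantees concern the variational objective and do not imply accurate marginals.

## References

- V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
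- V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
- N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. FOCS, 2018.
- N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. STOC, 2019.
- Y. Bian, J. Buhmann, and A. Krause. Optimal continuous DR-submodular maximization and applications to provable mean field inference. ICML, 2019.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.
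- S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2026.
- Y. Choe and D. Wagner. Rayleigh matroids. Combin. Probab. Comput., 2006.
- M. Cryan, H. Guo, and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. Ann. Probab., 2021.
- J. Djolonga and A. Krause. From MAP to marginals: Variational inference in Bayesian submodular models. NeurIPS, 2014.
- J. Djolonga, S. Jegelka, and A. Krause. Provable variational inference for constrained log-submodular models. NeurIPS, 2018.
- T. Feder and M. Mihail. Balanced matroids. STOC, 1992.
- U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.
- M. Feldman. Guess free maximization of submodular and linear sums. Algorithmica, 2021.
- M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.
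- H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. Eur. J. Oper. Res., 1991.
- S. Mitra, M. Feldman, and A. Karbasi. Submodular + concave. NeurIPS, 2021.
- F. Qiu and S. Singla. Submodular dominance and applications. APPROX, 2022.
- A. Risteski and Y. Li. Approximate maximum entropy principles via Goemans-Williamson with applications to provable variational methods. NeurIPS, 2016.
- M. Singh and N. Vishnoi. Entropy, optimization and counting. STOC, 2014.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
- Q. Zhang, Z. Deng, Z. Chen, K. Zhou, H. Hu, and Y. Yang. Online learning for non-monotone submodular maximization: From full information to bandit feedback. arXiv:2208.07632, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

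## Appendix A. Estimation and Rounding Techniques

Nonnegative submodular functions are subadditive, so $0\le f\le n\Lambda$. Hence
$$|\partial_iF|\le n\Lambda,\qquad|\partial_i\partial_jF|\le2n\Lambda.\tag{1}$$
By Hoeffding's inequality and a union bound, polynomially many samples make all requested estimates of $F$ and $\nabla F$ accurate with probability at least $1-\delta/2$. We work on this event. A reported quantity $Q$ then yields a number in $[Q-2\epsilon\Lambda,Q]$.

**Lemma 1** (Calinescu et al., 2011; Chekuri et al., 2010). *There is a polynomial-time randomized procedure that maps $\mathbf x\in P_{\mathcal I}$ to an independent set $J=\mathrm{Round}(\mathbf x)$, which is a base if $\mathbf x\in P_{\mathcal B}$. It satisfies $\mathbb Eg(J)\ge\mathbb Eg(R_{\mathbf x})$ simultaneously for all submodular $g:2^{[n]}\to\mathbb R$.*

The next lemma is a standard consequence. Anari et al. (2018) prove the same entropy bounds for the uniform distribution on bases.

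**Lemma 2.** *The set $J=\mathrm{Round}(\mathbf x)$ has marginals $\mathbf x$, and $\Pr(S\subseteq J)\le\prod_{i\in S}x_i$ for all $S$. Moreover, $H(J)\ge a(\mathbf x)$ and $H(J)\ge\frac12h(\mathbf x)$.*

*Proof.* As functions of $J$, the expressions $\pm\mathbb 1[i\in J]$, $-\mathbb 1[S\subseteq J]$ and $-\mathbb 1[J\subseteq S]$ are submodular. Lemma 1 gives the first two claims, and also $\Pr(J\subseteq S)\le\prod_{i\notin S}(1-x_i)$. Both products are upper bounds on $\Pr(J=S)$. Taking logarithms and expectations gives $H(J)\ge a(\mathbf x)$ and $H(J)\ge h(\mathbf x)-a(\mathbf x)$. The average of these is the last claim. ∎

**Lemma 3** (Cryan et al., 2021). *Let $\pi_j$ be the law of a uniform $j$-subset of a uniform base, and let $1\le j\le r$. Let $\mu$ be a distribution on independent sets of size $j$, and let $\mu'$ result from deleting one uniformly random element. Then $\mathrm{KL}(\mu'\|\pi_{j-1})\le(1-1/j)\,\mathrm{KL}(\mu\|\pi_j)$.*

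## Appendix B. Proofs in Section 3.1

### B.1 The Entropy of Measured Rounding

For $0\le z\le x\le1$, define
$$\psi(x,z)=z\log(1/x)+x\,h(z/x),\qquad\psi(0,0)=0.$$

**Lemma 4.** *Let $\mathbf x\in P_{\mathcal I}$ and $\mathbf 0\le\mathbf z\le\mathbf x$. Obtain $I$ from $J=\mathrm{Round}(\mathbf x)$ by keeping each $i\in J$ independently with probability $z_i/x_i$. Then $I\in\mathcal I$, and*
$$\mathbb Ef(I)\ge F(\mathbf z),\qquad H(I)\ge\sum_i\psi(x_i,z_i).$$

*Proof.* Elements with $x_i=0$ never occur and can be ignored. Write $I=J\cap U$, where $U$ is independent of $J$ and contains each $i$ independently with probability $z_i/x_i$. For fixed $U$, the function $S\mapsto f(S\cap U)$ is submodular. Lemma 1 gives $\mathbb Ef(I)\ge\mathbb Ef(R_{\mathbf x}\cap U)=F(\mathbf z)$.

Next, split the entropy into conditional entropy and mutual information:
$$H(I)=H(I\mid J)+\sum_S\Pr(I=S)\,\mathrm{KL}\big(\mathrm{Law}(J\mid I=S)\,\big\|\,\mathrm{Law}(J)\big).$$
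Given $J$, the deletions are independent. Thus
$$H(I\mid J)=\mathbb E\sum_{i\in J}h(z_i/x_i)=\sum_ix_ih(z_i/x_i).$$
Given $I=S$, the event $S\subseteq J$ has probability one. Data processing applied to this event, followed by Lemma 2, gives
$$\mathrm{KL}\big(\mathrm{Law}(J\mid I=S)\,\big\|\,\mathrm{Law}(J)\big)\ge\log\frac1{\Pr(S\subseteq J)}\ge\sum_{i\in S}\log\frac1{x_i}.$$
Since $I$ has marginals $\mathbf z$, the average of the right side over $S$ is $\sum_iz_i\log(1/x_i)$. ∎

**Lemma 5.** *Let $x\in[0,1]$.*

1. *If $\frac x{1+x}\le z\le\frac{2x}{2+x}$, then $\psi(x,z)\ge\frac23h(x)$. This range contains $z=1-e^{-x}$.*
2. *If $x\le\frac12$ and $\frac x{1+x}\le z\le x$, then $\psi(x,z)\ge\frac12h(x)$.*

*Proof.* Assume $x>0$. Since $\partial_z\psi=\log\frac{x-z}{xz}$, the function $\psi(x,\cdot)$ is nonincreasing on $[\frac x{1+x},x]$. It therefore suffices to check the right endpoint in each part.

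For part 1, substitution gives
$$\psi\Big(x,\frac{2x}{2+x}\Big)=x\Big(\log\frac1x+\gamma(x)\Big),\qquad\gamma(x)=\log\Big(1+\frac x2\Big)+\frac{x\log2}{2+x}.$$
The function $\gamma$ is concave and $\gamma(0)=0$. Hence
$$3\gamma(x)\ge3x\gamma(1)=x\log\tfrac{27}4\ge(e-1)x.$$
We also have $(1-x)\log\frac1{1-x}\le x-\frac{x^2}2$, because both sides vanish at $0$ and their derivatives satisfy $1+\log(1-x)\le1-x$. Therefore
$$3\psi-2h(x)\ge x\Big(\log\frac1x+3\gamma(x)+x-2\Big)\ge x\big(ex-1-\log(ex)\big)\ge0.$$
The point $1-e^{-x}$ lies in the stated range because $\frac{2-x}{2+x}\le e^{-x}\le\frac1{1+x}$.

For part 2, we have $2\psi(x,x)-h(x)=-x\log x+(1-x)\log(1-x)$. This function is concave on $[0,\frac12]$ and vanishes at both endpoints, so it is nonnegative there. ∎

### B.2 Proof of Theorem 1

**Lemma 6.** *Let $\Omega$ be concave and let $\mathbf x=\mathrm{MFW}(P_{\mathcal F},\Omega,\rho)$. If $f$ is monotone, then every distribution $\mu$ on $\mathcal F$ satisfies*
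$$F(\mathbf 1-e^{-\rho\mathbf x})+\Omega(\mathbf x)\ge(1-e^{-\rho})\,\mathbb E_\mu f+\Omega(\mathbf x_\mu)-3\epsilon\Lambda.$$
*For general $f$ and $\rho=1$, the same holds with $1/e$ in place of $1-e^{-\rho}$.*

*Proof.* Write $V=\mathbb E_\mu f$, $F_k=F(\mathbf y^{(k)})$ and $\mathbf c^{(k)}=(\mathbf 1-\mathbf y^{(k-1)})\odot\nabla F(\mathbf y^{(k-1)})$.

We have $\mathbf y^{(k)}=\mathbf 1-e^{-\mathbf u^{(k)}}$ with $\mathbf u^{(k)}=\eta\sum_{j\le k}\mathbf v^{(j)}$. In particular, $\mathbf y^{(K)}=\mathbf 1-e^{-\rho\mathbf x}$. The function $\mathbf u\mapsto F(\mathbf 1-e^{-\mathbf u})$ has gradient $\mathbf c^{(k)}$ at $\mathbf u^{(k-1)}$. By (1), its second derivatives are at most $2n\Lambda$ in absolute value on $\mathbb R_+^n$. Thus
$$F_k\ge F_{k-1}+\eta\langle\mathbf c^{(k)},\mathbf v^{(k)}\rangle-\eta^2n^3\Lambda.\tag{2}$$

Let $R=R_{\mathbf y^{(k-1)}}$. For every set $S$, submodularity gives
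$$\langle\mathbf c^{(k)},\mathbf 1_S\rangle=\sum_{i\in S}\mathbb E[f(R\cup\{i\})-f(R)]\ge\mathbb Ef(R\cup S)-F_{k-1}\ge\kappa_kf(S)-F_{k-1}.$$
Here $\kappa_k=1$ when $f$ is monotone. In general, $\mathbb Ef(R\cup S)\ge(1-\|\mathbf y^{(k-1)}\|_\infty)f(S)$ (Feldman et al., 2011; Zhang et al., 2022, Appendix B.1). Since $1-\|\mathbf y^{(k-1)}\|_\infty\ge e^{-\eta(k-1)}$, we may then take $\kappa_k=(1-\eta)^{k-1}$.

The left side is linear in $\mathbf 1_S$, so averaging over $S\sim\mu$ gives $\langle\mathbf c^{(k)},\mathbf x_\mu\rangle\ge\kappa_kV-F_{k-1}$. Substituting into (2),
$$F_k\ge(1-\eta)F_{k-1}+\eta\kappa_kV+\eta\langle\mathbf c^{(k)},\mathbf v^{(k)}-\mathbf x_\mu\rangle-\eta^2n^3\Lambda.\tag{3}$$
The accuracy of $\mathbf g^{(k)}$ and the choice of $\mathbf v^{(k)}$ imply
$$\rho(1-\eta)^{K-k}\langle\mathbf c^{(k)},\mathbf v^{(k)}-\mathbf x_\mu\rangle\ge\langle\mathbf w^{(k)},\mathbf v^{(k)}-\mathbf x_\mu\rangle-\epsilon\Lambda\ge\Omega(\mathbf x_\mu)-\Omega(\mathbf v^{(k)})-2\epsilon\Lambda.$$
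We now unroll (3), using $F_0\ge0$ and $K\eta^2n^3\le\epsilon$:
$$F_K\ge V\sum_{k=1}^K\eta(1-\eta)^{K-k}\kappa_k+\Omega(\mathbf x_\mu)-\frac1K\sum_{k=1}^K\Omega(\mathbf v^{(k)})-3\epsilon\Lambda.$$
By concavity, $\frac1K\sum_k\Omega(\mathbf v^{(k)})\le\Omega(\mathbf x)$. In the monotone case, the coefficient of $V$ is $1-(1-\eta)^K\ge1-e^{-\rho}$. In the general case with $\rho=1$, it is $(1-1/K)^{K-1}\ge1/e$. ∎

*Proof of Theorem 1.* Let $Q=F(\mathbf z)+\frac23h(\mathbf x)$. Lemmas 4 and 5 give $\mathcal L(q)\ge Q\ge\hat A$. Applying Lemma 6 to the Gibbs distribution $p$,
$$Q\ge(1-1/e)\,\mathbb E_pf+\tfrac23h(\mathbf x_p)-3\epsilon\Lambda\ge(1-1/e)\big(\mathbb E_pf+H(p)\big)-3\epsilon\Lambda.$$
The second step uses $h(\mathbf x_p)\ge H(p)\ge0$ and $\frac23>1-1/e$. The theorem follows from $\mathbb E_pf+H(p)=A(f)$, $\hat A\ge Q-2\epsilon\Lambda$ and $\Lambda\le A(f)$. The same argument gives $1/e-5\epsilon$ for non-monotone $f$. ∎

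### B.3 Proof of Proposition 1

Let $\mathrm{OPT}=\max_{\mathcal F}f$ and $M=\max_{|S|\le1}f(S)\le\mathrm{OPT}$. If $M=0$ then $f=0$, so assume $M>0$. Run $\beta$-approximate inference on $tf$ with $t=n/(\epsilon M)$ and $\delta=\epsilon$. Every distribution on $\mathcal F$ has entropy at most $n\le\epsilon t\,\mathrm{OPT}$. On success, therefore,
$$\mathbb E_qf\ge(\beta-\epsilon)\mathrm{OPT},\qquad\beta\,\mathrm{OPT}\le\hat A/t\le(1+\epsilon)\mathrm{OPT}.$$
A sample from $q$ is thus a $(\beta-2\epsilon)$-approximate maximizer in expectation. For small $\epsilon$, this contradicts the query lower bounds for randomized maximization. These bounds are $1-1/e$ for monotone functions under a cardinality constraint (Vondrák, 2013), and a constant below $0.47044$ for non-monotone functions under a matroid constraint (Aggarwal and Lu, 2026, Corollary 8.6). ∎

The bounds on $\hat A/t$, together with Feige (1998), also show that computing $\hat A$ alone with a constant ratio above $1-1/e$ is NP-hard.

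## Appendix C. Proofs in Section 3.2

**Lemma 7** (Aggarwal and Du, 2026, Theorem 4.2 and Section 5.1). *Let $F$ be the multilinear extension of a nonnegative submodular function. There is a field $\mathbf d$ such that*
$$\alpha_0F(\mathbf o)\le F(\varphi(\mathbf x))+\langle\mathbf d(\mathbf x),\mathbf o-\mathbf x\rangle\qquad\text{for all }\mathbf x,\mathbf o\in[0,1]^n.$$
*Each coordinate of $\mathbf d(\mathbf x)/\alpha_0$ is an explicit, efficiently samplable signed combination of partial derivatives of $F$, with total absolute weight at most $9/4$.*

For each coordinate, we sample one term in proportion to its absolute weight and estimate that derivative by one marginal gain. This gives an unbiased estimator $\hat{\mathbf d}(\mathbf x)$ whose entries are bounded by $\frac94\alpha_0n\Lambda\le2n\Lambda$.

*Proof of Theorem 2.* We first show that $\psi(s,\varphi(s))\ge\frac12h(s)$ for all $s\in[0,1]$.

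- If $s\le1-b$, this follows from part 1 of Lemma 5.
- If $1-b<s\le\frac12$, then $1\le b+s\le1+s$, so part 2 applies.
- If $s>\frac12$, then $1+s/2\le b+s\le1+s$, so part 1 applies.

By Lemma 4, the sampler built from $\mathbf x_t$ satisfies $\mathcal L(q)\ge Q_t$. Hence $\hat A\le\mathcal L(q)$.

For the lower bound, apply Lemma 7 with $\mathbf o=\mathbf 1_S$ and average over $S\sim p$. Adding the tangent inequality for the concave function $\frac12h_\tau$ gives
$$\alpha_0\mathbb E_pf+\tfrac12h_\tau(\mathbf x_p)\le F(\varphi(\mathbf x_t))+\tfrac12h_\tau(\mathbf x_t)+\big\langle\mathbf d(\mathbf x_t)+\tfrac12\nabla h_\tau(\mathbf x_t),\ \mathbf x_p-\mathbf x_t\big\rangle.\tag{4}$$
The entries of $\nabla h_\tau$ are bounded by $\log(1/\tau)$, so the vectors fed to the learner have norm at most $G$. The diameter of $P_{\mathcal I}$ is at most $\sqrt n$. The regret bound for projected gradient ascent (Zinkevich, 2003) then gives
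$$\sum_{t=1}^T\big\langle\hat{\mathbf d}(\mathbf x_t)+\tfrac12\nabla h_\tau(\mathbf x_t),\ \mathbf x_p-\mathbf x_t\big\rangle\le G\sqrt{nT}.$$
The terms $\langle\mathbf d(\mathbf x_t)-\hat{\mathbf d}(\mathbf x_t),\mathbf x_p-\mathbf x_t\rangle$ are martingale differences bounded by $2G\sqrt n$. By Azuma's inequality, their sum is at most $2G\sqrt{2nT\log(2/\delta)}$ with probability at least $1-\delta/2$. By the choice of $T$, the inner products in (4) then average to at most $\epsilon\Lambda$.

The number $h(\tau+(1-2\tau)s)$ is the entropy of the XOR of independent bits with means $s$ and $\tau$. It therefore lies between $h(s)$ and $h(s)+h(\tau)$. Moreover, $nh(\tau)\le2n\sqrt\tau\le\epsilon\Lambda$. Averaging (4) over $t$ and using $\alpha_0<\frac12$, we obtain
$$\max_tQ_t\ge\alpha_0\mathbb E_pf+\tfrac12H(p)-2\epsilon\Lambda\ge\alpha_0A(f)-2\epsilon\Lambda.$$
Reporting loses at most another $2\epsilon\Lambda$. ∎

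## Appendix D. Proofs in Section 3.3

The first lemma combines known arguments of Feder and Mihail (1992) and Qiu and Singla (2022). We include the proof for completeness.

**Lemma 8.** *For a Rayleigh matroid, $\mathbb E_{\nu_{\boldsymbol\lambda}}f\ge F(\mathbf m(\boldsymbol\lambda))$ for every $\boldsymbol\lambda$ and every submodular $f$.*

*Proof.* Let $X$ be the indicator vector of a sample. Conditioning on coordinates is a limit of changes of $\boldsymbol\lambda$, so it preserves nonpositive pairwise covariances.

We claim that $\mathrm{Cov}(X_i,g)\le0$ for every nondecreasing function $g$ of the other coordinates, under $\nu_{\boldsymbol\lambda}$ and all its conditionings. We use induction on the number of unconditioned coordinates. Assume that $X_i$ is not constant, and let the subscript $c$ denote conditioning on $X_i=c$. Then $\Pr_1(X_j=1)\le\Pr_0(X_j=1)$ for all $j\ne i$.

Suppose first that $X$ is constant under $\Pr_1$. Every other coordinate that equals $1$ under $\Pr_1$ also equals $1$ under $\Pr_0$, so $\mathbb E_1g\le\mathbb E_0g$.

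Otherwise, $\sum_j\mathrm{Cov}_1(g,X_j)=0$ because $\sum_jX_j=r$. Hence some $X_j$ that is nonconstant under $\Pr_1$ satisfies $\mathbb E_1[g\mid X_j=1]\ge\mathbb E_1[g\mid X_j=0]$. It follows that
$$\mathbb E_1g\le\sum_{c\in\{0,1\}}\Pr\nolimits_0(X_j=c)\,\mathbb E_1[g\mid X_j=c]\le\mathbb E_0g,$$
where the last step is the induction hypothesis given $X_j=c$. This proves the claim.

Now replace $X_1,\dots,X_n$, one at a time, by independent bits with the same means. Step $i$ decreases the expectation of $f$ by $\mathrm{Cov}(X_i,\Delta_i)$, where $\Delta_i(X_{i+1},\dots,X_n)$ is the marginal gain of $i$ averaged over the earlier independent bits. By submodularity $\Delta_i$ is nonincreasing, so this covariance is nonnegative. The final expectation is $F(\mathbf m(\boldsymbol\lambda))$. ∎

**Lemma 9.** *Let $J$ be any random base. Let $I$ keep each element of $J$ independently with probability $\rho$, and let $C$ be a uniform base containing $I$. Then $H(C)\ge\rho H(J)+(1-\rho)\log|\mathcal B|$.*

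*Proof.* Apply the same two steps to a uniform base $J'$, obtaining $I'$ and $C'$. All bases have size $r$, so given $I'$, the base $J'$ is uniform among those containing $I'$. Hence $C'$ is uniform.

Both $|I|$ and $|I'|$ have law $\mathrm{Bin}(r,\rho)$. Conditional on size $j$, repeated use of Lemma 3 bounds the divergence between $I$ and $I'$ by $\frac jr\mathrm{KL}(J\|J')$. Data processing and averaging over $j$ give
$$\log|\mathcal B|-H(C)=\mathrm{KL}(C\|C')\le\mathrm{KL}(I\|I')\le\rho\,\mathrm{KL}(J\|J')=\rho\big(\log|\mathcal B|-H(J)\big).\qquad∎$$

*Proof of Theorem 3.* Let $\mu\propto e^{\alpha f}$ on $\mathcal B$. By the Gibbs principle,
$$\alpha\mathbb E_\mu f+H(\mu)=A(\alpha f)\ge\alpha\mathbb E_pf+H(p)\ge\alpha A(f).$$
By monotonicity, $F(\rho\mathbf x)\ge F(\mathbf 1-e^{-\rho\mathbf x})$, so Lemma 6 also holds with $F(\rho\mathbf x)$ on the left.

**Option I.** The function $D$ is a regularized form of the maximum-entropy dual (Singh and Vishnoi, 2014). The Gibbs principle gives
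$$\log Z_{\boldsymbol\lambda}-\langle\boldsymbol\lambda,\mathbf x\rangle\ge H^*(\mathbf x)\ge0.\tag{5}$$
Thus $D$ is nonnegative. It is also $(n+1)$-smooth, with $D(\mathbf 0)\le n$. Gradient descent therefore stops within $O(n^2/\sigma^2)$ steps, at a point with $\frac\sigma2\|\boldsymbol\lambda\|^2\le D(\boldsymbol\lambda)\le n$.

Write $\boldsymbol\xi=\nabla D(\boldsymbol\lambda)=\mathbf m(\boldsymbol\lambda)-\mathbf x+\sigma\boldsymbol\lambda$, so that $\|\boldsymbol\xi\|\le\sigma$. Then
$$\|\mathbf m(\boldsymbol\lambda)-\mathbf x\|\le\sigma+\sqrt{2\sigma n}\le3\sqrt{\sigma n}=\epsilon n^{-3/2}.$$
By (1), $F(\mathbf m(\boldsymbol\lambda))\ge F(\mathbf x)-\epsilon\Lambda$. By (5),
$$H(\nu_{\boldsymbol\lambda})=\log Z_{\boldsymbol\lambda}-\langle\boldsymbol\lambda,\mathbf m(\boldsymbol\lambda)\rangle\ge H^*(\mathbf x)+\sigma\|\boldsymbol\lambda\|^2-\langle\boldsymbol\lambda,\boldsymbol\xi\rangle\ge H^*(\mathbf x)-\sigma/4.$$
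The quantity to be reported is thus at least $F(\mathbf x)+H^*(\mathbf x)-2\epsilon\Lambda$. By Lemma 6 and $H^*(\mathbf x_\mu)\ge H(\mu)$, this is at least $A(\alpha f)-5\epsilon\Lambda$. By Lemma 8, the quantity is at most $\mathcal L(\nu_{\boldsymbol\lambda})$. Reporting loses at most $2\epsilon\Lambda$.

Finally, $\nu_{\boldsymbol\lambda}$ can be sampled one coordinate at a time from conditional partition functions. To compute one, add $s$ to the weights of the coordinates fixed to $1$ and subtract $s$ from those fixed to $0$. The normalizer becomes a Laurent polynomial in $e^s$ with at most $n+1$ terms, and interpolation recovers the required coefficient.

**Option II.** Approximately uniform sampling of bases in a contraction, and estimation of $\log|\mathcal B|$, take polynomial time (Anari et al., 2019). We give the estimate failure probability $\delta/2$.

Suppose first that the completion $C$ of the kept set $I$ is exactly uniform. Monotonicity and Lemma 4 give $\mathbb Ef(C)\ge\mathbb Ef(I)\ge F(\rho\mathbf x)$. With Lemmas 2 and 9, we obtain
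$$\mathbb Ef(C)+H(C)\ge Q:=F(\rho\mathbf x)+\tfrac\rho2h(\mathbf x)+(1-\rho)\log|\mathcal B|.$$
An error $\tau$ in total variation changes the expected energy by at most $\tau n\Lambda$. By Fano's inequality, it changes the entropy by at most $\tau n\log2+h(\tau)$. These errors sum to at most $\epsilon\Lambda$, so $\mathcal L(q)\ge Q-\epsilon\Lambda\ge\hat A$.

Both $h(\mathbf x_p)$ and $\log|\mathcal B|$ are at least $H(p)$. Lemma 6 therefore gives
$$Q\ge(1-e^{-\rho})\,\mathbb E_pf+(1-\rho/2)H(p)-3\epsilon\Lambda.$$
At $\rho=0.852$, both coefficients exceed $0.5734$. The claim follows from $\hat A\ge Q-3\epsilon\Lambda$.

**Option III.** Lemmas 1 and 2 give $\mathcal L(q)\ge F(\mathbf x)+a(\mathbf x)\ge\hat A$. Since $(1-s)\log\frac1{1-s}\le s$ and the entries of $\mathbf x_\mu$ sum to $r$, we have
$$a(\mathbf x_\mu)\ge h(\mathbf x_\mu)-r\ge H(\mu)-r.$$
Lemma 6 now gives $F(\mathbf x)+a(\mathbf x)\ge A(\alpha f)-r-3\epsilon\Lambda$, and reporting loses at most $2\epsilon\Lambda$. ∎
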